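\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\ms}[1]{\left\|#1\right\|_{(s)}}

\title{Memory Limits of Exact Recovery in Sub-hypergraph Models\\ for Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory exact recovery needs in the $m$-uniform
sub-hypergraph stochastic block model of Liang, Ke and Honorio, when the order
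$m$ grows and the hyperedge weights are read once in random order. Our lower
bound is unconditional, and it matches the better of two algorithms to first
order in the exponent, for any number of communities and isolated nodes. For a
dense hypergraph with $N$ tuples, communities of size $n^{1-\gamma}$ and a
signal $L$ times the information theoretic limit, the answer is
$N/L^{\max\{1/\gamma,\,1+\gamma\}}$ bits, as long as this is a positive power
of $N$. For a planted hyperclique of size $n^{\alpha}$ with $\alpha<1/2$, it is
$N^{\min\{(1-\alpha)^2,\,(1-2\alpha)/(1-\alpha)\}}$. We also show that with
memory and number of passes polynomial in $n$, the recovery threshold for
communities of size $k$ exceeds the information theoretic one by the factor
$(n/k)^{(1+o(1))m}$.
\end{abstract}

\section{Introduction}
Hypergraphs keep information about group interactions that ordinary graphs
lose, but they are expensive to store. The weights of an $m$-uniform hypergraph
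on $n$ nodes form a tensor with $\binom nm$ entries, which is superpolynomial in
$n$ when $m$ grows. An algorithm that cannot hold this tensor has to summarize
the weights as it reads them.

In the $m$-uniform sub-hypergraph stochastic block model ($m$-ShSBM) of Liang,
Ke and Honorio \cite{LKH}, there are $r$ communities of size $k$ and $n-rk$
isolated nodes. A tuple of $m$ nodes has a random weight with mean $p$ if it
lies inside a community and mean $q$ otherwise. All parameters, including $m$,
may vary with $n$. Take $q\le 1/2$ and put
\[
L=\frac{(p-q)^2}{q}\binom km,\qquad G=\binom nm\Big/\binom km .
\]
Suppose that $p/q$ and $(1-p)/(1-q)$ stay away from $0$ and $\infty$. Then the
results of \cite{LKH} place the threshold for exact recovery between
$L\asymp k\log(n/k)$ and $L\asymp k\log n$. Their estimator searches over all
partitions with the whole tensor at hand, and they ask whether an efficient
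algorithm can be as powerful.

Later work on planted sub-hypergraphs has refined the information limits
\cite{CPSB,YS} and studied low-degree polynomials \cite{FS}. Unconditional
memory bounds have been obtained for planted cliques and bicliques in graphs
\cite{RWYZ,GHPS} and for tensor PCA \cite{DH}. They bound a product of resources
and are matched by algorithms at particular memory sizes. We measure efficiency
by memory and ask for the whole tradeoff in the $m$-ShSBM:
\begin{itemize}
\item[(i)] Given $n,m,r,k,p,q$, below how many bits of memory does every
algorithm fail?
\item[(ii)] Which summary of the tensor achieves exact recovery with that many
bits?
\end{itemize}

We make two contributions. First, we answer both questions for one pass over a
randomly ordered tensor of growing order. If $k\approx n^{1-\gamma}$,
$(p-q)^2/q^2\approx G^{-\beta}$ and $L\approx G^{\sigma}$ with $0<\sigma<1$, the
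memory needed is
\[
G^{\min\{(1-\sigma)/\gamma,\ 1+\beta-\gamma\sigma\}+o(1)}.
\]
The first term is attained by projecting the hypergraph to a lower order. The
second is attained by repeatedly guessing nodes of a community and briefly
storing the hyperedges through them. Second, we prove a lower bound for several
passes. It shows that with polynomial memory and polynomially many passes, the
threshold moves from $L=G^{o(1)}$ to $L=G^{1+o(1)}$. The guarantee of
\cite{LKH} therefore cannot be achieved by any such algorithm. We do not restrict
running time, and the question of time efficiency remains open.

\section{Preliminaries}
This section fixes the notation, the model and the class of algorithms.

\subsection{Notations}
We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a_+=a\vee0$,
and $\I_{\{\cdot\}}$ for an indicator. A \emph{tuple} is an $m$-subset of
$[n]=\{1,\dots,n\}$. Let
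\[
N=\binom nm,\quad N_k=\binom km,\quad G=\frac N{N_k},\quad \rho=\frac kn,\quad
\delta=\frac{|p-q|}{q},\quad L=\delta^2qN_k .
\]
Limits are taken along any sequence of models with $n\to\infty$, and
inequalities are meant for large $n$. A quantity is \emph{negligible} if it is
$N^{-\omega(1)}$.

\subsection{Definitions}
Let $Y$ be the set of sequences $y=(C_1,\dots,C_r)$ of disjoint $k$-subsets of
$[n]$, and let $\pi$ be the uniform distribution on $Y$. Put $v_e(y)=1$ if the
tuple $e$ lies in some $C_c$, and $v_e(y)=0$ otherwise.

\begin{definition}[$m$-ShSBM \cite{LKH}]
Given $y^*\in Y$, the weights $\A_e\in[0,1]$ are independent. They have mean $p$
when $v_e(y^*)=1$ and mean $q$ when $v_e(y^*)=0$. The model is \emph{binary} if
the weights are Bernoulli.
\end{definition}

Replacing $\A_e$ by $1-\A_e$ if necessary, we assume $0<q\le1/2$.

\begin{definition}[Regime]\label{def:regime}
Fix $0\le\gamma<1$, $\beta\ge0$ and $\sigma>0$. The model is in the regime
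$(\gamma,\beta,\sigma)$ if
\[
k=n^{1-\gamma+o(1)},\quad m=n^{o(1)},\quad G=n^{\omega(1)},\quad
\delta^2=G^{-\beta+o(1)},\quad L=G^{\sigma+o(1)}.
\]
The number of communities $1\le r\le n/k$ and the sign of $p-q$ are arbitrary.
\end{definition}

\begin{remark}\label{rem:regime}
The condition on $G$ means $m\to\infty$ if $\gamma>0$, and $m/\log n\to\infty$
if $n/k$ is a constant. In every regime, $m\to\infty$, $\log N=n^{o(1)}$, and
polynomials in $n$ are $G^{o(1)}$. Since $m^2=o(k)$, we have
$G=(1+o(1))\rho^{-m}$. Hence $m(n-k)/k\ge m\log(1/\rho)\to\infty$, so
$n-k\ge n^{1-\gamma-o(1)}$. If $\gamma>0$, both $N$ and $n^m$ equal
$G^{1/\gamma+o(1)}$.
\end{remark}

Because $\sigma>0$, the sufficient condition of \cite[Theorem 3.3]{LKH} holds in
every regime. Thus memory is the only obstacle to recovery.

\subsection{Problems}
\begin{definition}[Streaming algorithm]
The tuples are put in a uniformly random order, and the pairs $(e,\A_e)$ are
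presented in that order in each pass. An algorithm with $S$ bits keeps one of
$2^S$ states. Its next state is an arbitrary function of its state, the current
pair, the time, and random bits that are not charged to memory. Its output is a
function of the final state and the random bits.
\end{definition}

\begin{definition}[Possible and impossible exact recovery]
Exact recovery is \emph{possible} for a class of algorithms if some member
outputs the communities of $y^*$, in any order, with probability $1-o(1)$
uniformly in $y^*$. It is \emph{impossible} if every member does so with
probability $o(1)$ when $y^*\sim\pi$.
\end{definition}

\section{Main Results}
For $0<\sigma<1$, with the convention $(1-\sigma)/0=\infty$, define
\[
\Phi=\min\Big\{\frac{1-\sigma}{\gamma},\ 1+\beta-\gamma\sigma\Big\},\qquad
\Phi'=\min\Big\{\frac{1-\sigma}{\gamma},\ 1+\beta-\sigma\Big\}.
\]
These satisfy $0<\Phi'\le\Phi$.

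\subsection{Lower Bounds}
Our main result is the following.

\begin{thm}[Lower bound for one pass]\label{thm:one}
Consider the binary $m$-ShSBM in the regime $(\gamma,\beta,\sigma)$ with
$\sigma<1$, and fix $0<x<\Phi$. Exact recovery is impossible for one-pass
algorithms with at most $G^x$ bits. Such algorithms also have advantage $o(1)$
in distinguishing the model from one in which all weights are Bernoulli$(q)$.
\end{thm}

The proof allows the algorithm to remember for free which tuples have arrived
and in what order. Only information about their weights is charged.

\begin{thm}[Lower bound for several passes]\label{thm:multi}
In the same setting, fix $0<x<\Phi'$. Both conclusions of Theorem~\ref{thm:one}
hold for all algorithms whose number of passes times number of bits is at most
$G^x$.
\end{thm}

Bernoulli weights are a special case of bounded weights, so these theorems are
also minimax lower bounds for weighted hypergraphs.

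\subsection{Upper Bound}
We give two algorithms, both of which know the parameters. Each first replaces
an arriving weight by a Bernoulli variable with that mean, which makes the model
binary. Each then computes statistics $X_C$ for $k$-sets $C$. It outputs those
$C$ for which $X_C$ is close to the value expected of a community, with the
tolerance given in Appendix~\ref{app:UB}.

\begin{alg}[Projection to order $j$]\label{alg:proj}
For every $j$-set $J$, maintain $\deg(J)=\sum_{e\supseteq J}\A_e$. At the end,
test every $k$-set $C$ using $X_C=\binom mj^{-1}\sum_{J\subseteq C}\deg(J)$.
\end{alg}

\begin{alg}[Changing anchors]\label{alg:anchor}
Cut the stream into $R$ consecutive windows, whose lengths are multinomial with
equal probabilities. In each window, draw a fresh uniform $a$-set, the
\emph{anchor}, and store the tuples of weight one that contain it. At the end of
the window, test every $k$-set $C$ containing the anchor, using the number $X_C$
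of stored tuples inside $C$. Keep the accepted sets and erase the stored tuples.
\end{alg}

\begin{thm}[Upper bound]\label{thm:UB}
Consider the $m$-ShSBM in the regime $(\gamma,\beta,\sigma)$, with any weight
distributions on $[0,1]$. If $\sigma<1$ and $x>\Phi$, exact recovery is possible
in one pass with $G^x$ bits. If $\sigma>1$, it is possible in one pass with
$O(n^2\log N)$ bits.
\end{thm}

Theorems~\ref{thm:one} and~\ref{thm:UB} show that the one-pass memory is
$G^{\Phi+o(1)}$ for $\sigma<1$. We spell this out for some specific models.
\begin{itemize}
\item {\bf Hypergraph stochastic block model and multipartite model.} Let
$n=rk$ with $r\ge2$ fixed, let $p/q\ne1$ be fixed, and let $m/\log n\to\infty$.
The memory is $r^{(1+o(1))m}$ for every $0<\sigma<1$, and polynomial in $n$ for
$\sigma>1$. A stronger signal does not lower the exponent until $\sigma=1$,
where it drops to zero.

\item {\bf Dense sub-hypergraph models.} Let $q$ be fixed and $\gamma>0$. Then
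$1+\beta+\sigma=1/\gamma$, and for $\sigma<1$ the memory is
\[
N^{1+o(1)}\big/L^{\max\{1/\gamma,\ 1+\gamma\}}.
\]
Projection is optimal exactly when $\gamma\le(\sqrt5-1)/2$. If $k\ge\sqrt n$,
then $\Phi'=\Phi$, so it stays optimal among algorithms with $N^{o(1)}$ passes.

\item {\bf Planted hyperclique.} Let $r=1$, $p=1$, $q=1/2$ and
$k=\lfloor n^\alpha\rfloor$ with $0<\alpha<1/2$. Then $\gamma=1-\alpha$,
$\beta=0$ and $\sigma=\alpha/(1-\alpha)$. The memory is $N^{\mu(\alpha)+o(1)}$,
where
\[
\mu(\alpha)=\begin{cases}(1-\alpha)^2,&\alpha\le(3-\sqrt5)/2,\\
(1-2\alpha)/(1-\alpha),&\alpha\ge(3-\sqrt5)/2.\end{cases}
\]
\end{itemize}

\begin{remark}
The last statement has a version for fixed order. Given $\alpha$ and
$\epsilon>0$, for every large enough fixed $m$ and all large $n$, the memory
needed for success probability $1/2$ lies between $N^{\mu(\alpha)-\epsilon}$ and
$N^{\mu(\alpha)+\epsilon}$. Otherwise there would be a sequence of
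counterexamples with $m\to\infty$ and $n\ge e^m$, contradicting the theorems.
\end{remark}

\subsection{Comparison to the literature}
Rashtchian, Woodruff, Ye and Zhu \cite{RWYZ} show that passes times memory must
be at least $n^2/k^4$, up to logarithms, for planted clique with adversarial edge
order. Garg, Hastings, Pabbaraju and Sharan \cite{GHPS} obtain this bound for
planted biclique when adjacency lists arrive in random order. Subsampling nodes
gives an upper bound of about $n^2/k^2$. At order $m$, the analogues of these two
expressions are $N^{1-2\alpha}$ and $N^{1-\alpha}$. Our exponent $\mu(\alpha)$
lies strictly between them, so neither is correct for one pass at large order.
Our results say nothing about $m=2$.

Dudeja and Hsu \cite{DH} bound the product of signal, passes and memory in
tensor PCA. In such a bound, halving the signal doubles the memory. In our dense
models, the memory grows as a higher power of the inverse signal. The case
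$\gamma=0$ resembles the memory bounds for noisy parity \cite{GKLR,LPN}, where
memory must grow as the samples become less informative. We know of no earlier
determination of the memory exponent for a planted hypergraph model.

Several ideas in our proofs come from earlier work. Cutting a stream into blocks
and using the product structure of transcripts goes back to \cite{AMS,BJKS}.
Measuring information under the null and bounding what a short message reveals
about a sub-Gaussian vector are as in \cite{BGMNW,HOW,DH}. Truncating the
likelihood at a memory state follows Raz \cite{Raz}; see also \cite{MST}. Our
use of high moments to remove conditioning resembles multi-instance arguments
\cite{CGLQ}. Projection with $j=2$ is the usual similarity matrix \cite{KBG},
and fixing nodes to lower the order is a familiar device for hypercliques
\cite{LZ}.

The new step is a contraction estimate inside one block. For
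Theorem~\ref{thm:one}, a block may have to contain enough data for a player with
unlimited memory to recover the communities alone. We show that a one-pass
algorithm learns essentially no more from such a block than its linear
statistics reveal.

\section{Proofs}
Here we prove Theorem~\ref{thm:one} from three lemmas. The appendix contains the
proofs of these lemmas and of Theorems~\ref{thm:multi} and~\ref{thm:UB}.

\subsection{Proof of Theorem \ref{thm:one}}
All estimates are uniform over algorithms, so we may fix the algorithm's random
bits. Since $x<\Phi$, there are constants $\eta\in(\gamma,1)$ and $z>0$ with
\begin{equation}\label{eq:eps}
4\epsilon:=\min\{1-\sigma-\eta x,\ \ 1+\beta-x-z,\ \ z-\eta\sigma\}>0.
\end{equation}
Fix $s\ge2$ with $(1+\beta+\sigma)/s\le\epsilon/2$, and put
\[
S=\lfloor G^x\rfloor,\qquad P=\lceil G^z\rceil,\qquad
\zeta=G^{-z/2-\epsilon},\qquad K=\exp(\log^2N).
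\]
We have $P\le N$, because $N\ge GL/\delta^2=G^{1+\beta+\sigma+o(1)}$.

\paragraph{Generating the stream.}
Let $\kappa=p\vee2q$, so that $\kappa\le1$ and $\kappa\le(2+\delta)q$. We use
$P$ consecutive blocks of $\lceil nN/P\rceil$ steps each. Step $t$ generates
three variables.
\begin{itemize}
\item The tuple $e_t$ is uniform and independent of the past.
\item The mark $\chi_t$ is Bernoulli$(\kappa)$ if $e_t$ has not appeared before,
and is $0$ otherwise.
\item The value $A_t$ is $0$ if $\chi_t=0$. Otherwise it is Bernoulli$(p/\kappa)$
if $v_{e_t}(y)=1$, and Bernoulli$(q/\kappa)$ if not.
\end{itemize}
We feed $(e_t,A_t)$ to the algorithm whenever $e_t$ is new. All tuples appear
with probability at least $1-Ne^{-n}$, so this reproduces the true stream up to
total variation $o(1)$.

Call this law $\PP_y$, and let $\PP_0$ be the law with $p$ replaced by $q$ and
$\kappa$ unchanged. Step $t$ contributes the factor $1+\xi_tv_{e_t}(y)$ to
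$d\PP_y/d\PP_0$, where
\[
\xi_t=\chi_t\,\frac{p-q}{q}\cdot\frac{A_t-q/\kappa}{1-q/\kappa},
\qquad|\xi_t|\le\delta\chi_t.
\]
Under $\PP_0$, given all tuples and marks, the $\xi_t$ are independent and
centered. Let $\F_t$ be generated by the first $t$ steps. For every tuple $e$,
\begin{equation}\label{eq:next}
\PP_0(e_t=e,\ \chi_t=1\mid\F_{t-1})\le\kappa/N.
\end{equation}
For a block $I$, put $\tau=\kappa|I|/N\le2n\kappa/P$. Definition~\ref{def:regime}
gives
\begin{equation}\label{eq:tau}
\delta^2\tau N_k\le G^{\sigma-z+o(1)},\qquad
\kappa|I|\le G^{1+\beta+\sigma+o(1)}.
\end{equation}

We regard functions of $y$ as vectors in $\HH=L^2(Y,\pi)$, with norm
$\|\cdot\|$. Products and inequalities between them are pointwise. For a random
vector or scalar $Z$, put $\ms{Z}=(\E_0\|Z\|^s)^{1/s}$. The symbol $\bar\E$
denotes expectation over $\PP_0$ and an independent $y\sim\pi$.

\paragraph{Reduction to one block.}
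Fix a block $I=\{t_0+1,\dots,t_1\}$. Let $\X$ be generated by all tuples, all
marks, and all values outside $I$. Let $M^I$ be the state at the end of $I$, or
the list of these states if there are several passes. Put
\[
\Lambda_t=\prod_{i=t_0+1}^{t}(1+\xi_iv_{e_i}),\qquad
\ell_I=\E_0[\Lambda_{t_1}\mid\X,M^I].
\]

\begin{lemma}\label{lem:blocks}
Consider an algorithm with any number of passes. Suppose that for every block
$I$ there are random vectors $U$ and $D\ge0$ such that
\[
\ell_I\ge1+U-D,\qquad\bar\E U=0,\qquad\bar\E U^2+\bar\E D\le2G^{-z-\epsilon}.
\]
Then both conclusions of Theorem~\ref{thm:one} hold for this algorithm.
\end{lemma}

\paragraph{What $S$ bits can retain.}
Call $f\in\HH$ \emph{$(W,b,h)$-regular} if
\begin{itemize}
\item[(R1)] the $S$ largest eigenvalues of
$\Gamma_f=\sum_e(fv_e)\otimes(fv_e)$ have sum at most $W$;
\item[(R2)] $\sum_e\|fv_e\|^2\,\I_{\{\|fv_e\|^2>b\}}\le W$;
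\item[(R3)] $\|fv_e\|^2\le h$ for every $e$.
\end{itemize}
Informally, $f$ represents what the algorithm already knows. Condition (R1)
limits the gain from a linear summary, and (R2) limits the gain from storing
promising tuples. The next lemma verifies them even for very concentrated $f$.

\begin{lemma}\label{lem:regular}
The following hold with $o(1)$ terms that do not depend on $f$.
\begin{itemize}
\item[(a)] If $\|f\|_\infty\le B$, then $f$ is regular with
$W=B^2N_kG^{\eta x-1+o(1)}$ and $b=h=B^2r/G$.
\item[(b)] If $\|f\|=1$ and $\|f\|_\infty\le K^2$, then $f$ is regular with
$W=N_kG^{-(1-\eta)\sigma+o(1)}$, $b=P/G$ and $h=1$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:compress}
Let $W,b,h\in(0,K]$ be deterministic. For $t\in I$, let $c_t\in[0,K]$ and
$f_t\in\HH$ be $\F_{t-1}$-measurable, with $f_t$ always $(W,b,h)$-regular. Let
$M$ be any function of the stream with at most $2^S$ values. Then
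\[
\ms{\E_0\Big[\sum_{t\in I}\xi_tc_tf_tv_{e_t}\,\Big|\,\X,M\Big]}
\le G^{o(1)}\,\Psi\,\max_t\ms{c_t}+N^{-\omega(1)},
\]
where
\[
\Psi=(\delta^2h)^{1/2-1/s}(\delta^2\tau W)^{1/s}
+G^{\epsilon/2}(\delta^2\tau W+\delta^2Sb)^{1/2}.
\]
\end{lemma}

We evaluate $\Psi$ using \eqref{eq:eps} and \eqref{eq:tau}. In case (a) of
Lemma~\ref{lem:regular}, each of $\delta^2\tau W$, $\delta^2Sb$ and $\delta^2h$
is at most $B^2G^{-z-4\epsilon+o(1)}$. So if $1\le B\le G$ and the $f_t$ are
$\F_{t-1}$-measurable with $\|f_t\|_\infty\le B$, then
\begin{equation}\label{eq:linear}
\ms{\E_0\Big[\sum_{t\in I}\xi_tf_tv_{e_t}\,\Big|\,\X,M\Big]}\le B\zeta.
\end{equation}
In case (b), both $\delta^2\tau W$ and $\delta^2Sb$ are at most
$G^{-4\epsilon+o(1)}$, and $\delta^2h\le G^{o(1)}$. In that case,
\begin{equation}\label{eq:contract}
G^{o(1)}\Psi\le G^{-4\epsilon/s+o(1)}+G^{-3\epsilon/2+o(1)}\le1/4.
\end{equation}

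\paragraph{Contraction inside a block.}
Let $M_t$ be the state after step $t$, and write
$\mathsf E_t=\E_0[\,\cdot\mid\X,M_t]$ for $t_0\le t\le t_1$. Given $\X$, the
value $A_t$ is independent of the earlier values, and $M_t$ is a function of
$M_{t-1}$ and $A_t$. Consequently,
\begin{equation}\label{eq:markov}
\mathsf E_t[FF']=\mathsf E_t\big[\mathsf E_{t-1}[F]\,F'\big]
\end{equation}
whenever $F$ depends only on $\X$ and the values before $t$, and $F'$ depends
only on $\X$ and $A_t$. Define a truncated likelihood ratio by $g_{t_0}=1$ and
\[
\tilde g_t=\mathsf E_t[g_{t-1}(1+\xi_tv_{e_t})],\qquad g_t=\tilde g_t\wedge K.
\]
The vector $g_t$ depends only on $M_{t_0}$, $M_t$, and the tuples and marks up
to time $t$. Hence it is $\F_t$-measurable. Put
\[
U_t=\mathsf E_t\Big[\sum_{i=t_0+1}^t\xi_ig_{i-1}v_{e_i}\Big],\qquad
D_t=\mathsf E_t\Big[\sum_{i=t_0+1}^t(\tilde g_i-K)_+\Big].
\]
Induction using \eqref{eq:markov} gives
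\begin{equation}\label{eq:identity}
0\le g_t\le\mathsf E_t[\Lambda_t],\qquad g_t=1+U_t-D_t,\qquad
\tilde g_t\le1+U_t.
\end{equation}
The last inequality implies $(\tilde g_t-K)_+\le U_t^2/K$, so
\begin{equation}\label{eq:lost}
\bar\E D_t\le K^{-1}\sum_{i=t_0+1}^t\ms{U_i}^2.
\end{equation}

We claim that $\ms{U_t}\le2\zeta$ for all $t\in I$. Suppose this holds for all
earlier times $i$ in the block. Then $\bar\E D_i$ is negligible by
\eqref{eq:lost}. By \eqref{eq:identity}, $|g_i-1|\le|U_i|+(D_i\wedge1)$. Also
$\E_0\|D_i\wedge1\|^s\le\bar\E D_i$, since $s\ge2$. Therefore
\[
\ms{g_i-1}\le3\zeta\qquad(t_0\le i<t).
\]
In the definition of $U_t$, write $g_{i-1}=1+(g_{i-1}-1)$ and consider three
groups of terms.
\begin{itemize}
\item The terms with multiplier $1$ contribute at most $\zeta$, by
\eqref{eq:linear} with $M=M_t$.
\item The terms with multiplier $g_{i-1}-1$ and $\|g_{i-1}-1\|<1/K$ contribute
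at most $\delta|I|/K$, which is negligible.
\item For each remaining term, put $c_i=\|g_{i-1}-1\|$ and
$f_i=(g_{i-1}-1)/c_i$. At all other indices of $I$, put $c_i=0$ and $f_i=1$.
Then $c_i\le K$, $\|f_i\|=1$ and $\|f_i\|_\infty\le K^2$. By
Lemmas~\ref{lem:regular}(b) and~\ref{lem:compress} and by \eqref{eq:contract},
these terms contribute at most $3\zeta/4+N^{-\omega(1)}$.
\end{itemize}
The total is at most $2\zeta$, which proves the claim.

Finally, take $U=U_{t_1}$ and $D=D_{t_1}$. By \eqref{eq:identity},
$\ell_I\ge1+U-D$. The sum defining $U$ is a martingale, so $\bar\E U=0$.
Moreover, $\bar\E U^2\le4G^{-z-2\epsilon}$, and $\bar\E D$ is negligible by
\eqref{eq:lost}. Lemma~\ref{lem:blocks} now gives the theorem. \qed

\section{Future work}
For several passes, our bounds leave a gap whenever $\Phi'<\Phi$. The contraction
argument does not close it, because a later pass may start with information about
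the block it is about to read. It would also be useful to find the exact
exponents at each fixed order, and to allow $p/q$ to be a positive power of $G$.
Finally, both algorithms enumerate $k$-sets. We do not know how the tradeoff
changes if running time is limited as well.

\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma \ref{lem:blocks}}
The \emph{transcript} consists of all tuples, all marks and all the $M^I$. It
determines the output. Tuples and marks have the same law under every $\PP_y$ as
under $\PP_0$, so we condition on them.

The values that produce a given transcript form a product set $\prod_IR_I$. Here
$R_I$ consists of the values in block $I$ that, in every pass, lead from the
prescribed incoming state to the prescribed outgoing state. Given $\X$, the list
$M^I$ determines the transcript, and conditioning on it restricts the values in
$I$ to $R_I$. Thus $\ell_I=\E_0[\Lambda_{t_1}\mid R_I]$, and the likelihood ratio
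of the transcript is $\prod_I\ell_I$. Applying the same argument when only a set
$\mathcal J$ of blocks follows $\PP_y$ shows that
$\bar\E\prod_{I\in\mathcal J}\ell_I=1$ for every $\mathcal J$.

For each block, put $\lambda_I=(1+U-D)_+\le\ell_I$. Since
$|\lambda_I-1|\le|U|+(D\wedge1)$,
\[
\bar\E(1-\lambda_I)\le2G^{-z-\epsilon},\qquad
\bar\E(\lambda_I-1)^2\le4G^{-z-\epsilon}.
\]
Let $\lambda_I'=(1-P^{-2})\lambda_I+P^{-2}$, which satisfies the same two bounds,
and let $X=\prod_I\lambda'_I$. This is a convex combination of the products
$\prod_{I\in\mathcal J}\lambda_I$, so $\bar\E X\le1$. For $u\ge P^{-2}$,
\[
-\log u\le1-u+8(u-1)^2\log P,
\]
as one checks separately for $u\ge1/2$ and $u<1/2$. Therefore
\[
\bar\E(X-1-\log X)\le-\sum_I\bar\E\log\lambda'_I
=O(G^{-z-\epsilon}P\log P)=o(1),
\]
and $X\to1$ in probability.

By Chebyshev's inequality, all $\lambda_I$ are at least $1/2$ with probability
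$1-o(1)$. On that event, $\prod_I\ell_I\ge(1+P^{-2})^{-P}X$. Hence
$\bar\E(1-\prod_I\ell_I)_+\to0$. This expectation is the average over $y$ of the
total variation distance between the transcript laws under $\PP_y$ and $\PP_0$,
which proves the statement about distinguishing.

Under $\PP_0$, the output is independent of $y\sim\pi$. A fixed tuple lies in a
community of $y$ with probability $r/G$, so a fixed output is correct with
probability at most $r/G=o(1)$. The statement about recovery follows. \qed

\subsection{Proof of Lemma \ref{lem:regular}}
For a positive semidefinite operator $T$, let $\Sigma_j(T)$ be the sum of its $j$
largest eigenvalues. It is the maximum of $\operatorname{tr}(\Pi T)$ over
orthogonal projections $\Pi$ of rank at most $j$, so it is convex in $T$. We
first record two estimates.

\paragraph{A spectral estimate.}
For $u\le k\wedge(n-k)$, let $H$ be the inclusion matrix of $u$-subsets against
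$k$-subsets of $[n]$. The eigenvalues of $HH^{\mathsf T}$ are
$\binom{k-i}{u-i}\binom{n-u-i}{k-u}$, with multiplicities
$\binom ni-\binom n{i-1}$, for $0\le i\le u$ \cite{Wilson}.

Consider the kernel $Q_u(C,C')=\binom{|C\cap C'|}{u}/\binom ku$ as an operator on
$L^2$ of the uniform distribution on $k$-sets. It equals
$H^{\mathsf T}H/(\binom nk\binom ku)$ and has trace one. Its $i$th eigenvalue
above is at most $\rho^u(u/k)^i$, with multiplicity at most $n^i$. Since
$j\wedge n^i\le j^\eta n^{(1-\eta)i}$ and $\eta>\gamma$, for $u=n^{o(1)}$ we get
\begin{equation}\label{eq:spectrum}
\Sigma_j(Q_u)\le1\wedge\Big(\rho^uj^\eta\sum_{i\ge0}(un^{1-\eta}/k)^i\Big)
\le1\wedge(2\rho^uj^\eta).
\end{equation}
The condition $u\le k\wedge(n-k)$ holds by Remark~\ref{rem:regime}.

\paragraph{An overlap estimate.}
Let $d=\lceil\log K\rceil$, so that $md=n^{o(1)}$. Draw $d$ independent uniform
$m$-subsets of a $\nu$-set, and let $md-\theta$ be the size of their union. If we
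reveal their nodes one at a time, each repeats an earlier node with conditional
probability at most $md/(\nu-m)$. So for $w\ge1$,
\begin{equation}\label{eq:overlap}
\E w^{\theta}\le\exp\big(w(md)^2/(\nu-m)\big).
\end{equation}
Because $\gamma<\eta<1$, the right side is at most $2$ for both
$(\nu,w)=(k,\rho^{-(1-\eta)})$ and $(\nu,w)=(n,\rho^{-1/\eta})$.

\paragraph{Part (a).}
Let $\psi_C=N_k^{-1/2}(\I_{\{e\subseteq C\}})_e\in\mathbb R^N$, so that
$\langle\psi_C,\psi_{C'}\rangle=Q_m(C,C')$. The operator $\Gamma_f$ has the same
nonzero eigenvalues as the Gram matrix $\E_\pi[f^2vv^{\mathsf T}]$, where
$v=(v_e)_e=\sqrt{N_k}\sum_c\psi_{C_c}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:gram}
\Sigma_S(\Gamma_f)\le rN_k\max_\Pi\sum_{c=1}^r
\E_\pi\big[f^2\,|\Pi\psi_{C_c}|^2\big],
\end{equation}
where $\Pi$ has rank at most $S$ and $|\cdot|$ is the Euclidean norm. Each $C_c$
is uniform under $\pi$. If $\|f\|_\infty\le B$, then \eqref{eq:spectrum} bounds
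\eqref{eq:gram} by $2B^2r^2N_k\rho^mS^\eta$, which gives (R1). Also
$\|fv_e\|^2\le B^2r/G$ for every $e$, which gives (R2) and (R3).

\paragraph{Part (b).}
Condition (R3) is immediate. The measure $f^2\pi$ is a probability measure with
density at most $K^4$. Hence every $X\ge0$ satisfies
\begin{equation}\label{eq:change}
\E_\pi[f^2X]\le(\E_\pi[f^2X^d])^{1/d}\le e^4(\E_\pi X^d)^{1/d}.
\end{equation}

For (R1), note that $Q_m(C,C')^d$ is the probability that $d$ independent uniform
tuples of $C$ all lie in $C'$. Given its size, their union is a uniform subset of
$C$. Thus the Gram kernel of the vectors $\psi_C^{\otimes d}$ is the mixture
$\E_\theta Q_{md-\theta}$, with $\nu=k$. The projection $\Pi^{\otimes d}$ has
rank at most $S^d$. Using convexity, \eqref{eq:spectrum},
$1\wedge w\le w^{1-\eta}$ and \eqref{eq:overlap}, we obtain for uniform $C$
\[
\E|\Pi\psi_C|^{2d}\le\E_\theta\Sigma_{S^d}(Q_{md-\theta})
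\le2(\rho^mS^\eta)^{(1-\eta)d}\,\E\rho^{-(1-\eta)\theta}
\le4(\rho^mS^\eta)^{(1-\eta)d}.
\]
By \eqref{eq:eps}, $\rho^mS^\eta\le G^{-\sigma}$. So \eqref{eq:gram} and
\eqref{eq:change} give $\Sigma_S(\Gamma_f)=O(r^2N_kG^{-(1-\eta)\sigma})$.

For (R2), let $F=\{e:\|fv_e\|^2>P/G\}$ and $\phi=|F|/N$. Let $X(C)$ count the
members of $F$ inside $C$. A uniform $k$-set contains a given $u$-set with
probability at most $\rho^u$. Take independent uniform tuples $e'_1,\dots,e'_d$
of $[n]$. H\"older's inequality and \eqref{eq:overlap} with $\nu=n$ give
\[
\E X(C)^d\le(N\rho^m)^d\,\E\Big[\rho^{-\theta}\prod_i\I_{\{e'_i\in F\}}\Big]
\le(N\rho^m)^d\phi^{(1-\eta)d}(\E\rho^{-\theta/\eta})^\eta
\le2(N\rho^m\phi^{1-\eta})^d.
\]
Since $N\rho^m=(1+o(1))N_k$, \eqref{eq:change} yields
\[
\phi N_kP\le\sum_{e\in F}\|fv_e\|^2=\sum_{c=1}^r\E_\pi[f^2X(C_c)]
=O(rN_k\phi^{1-\eta}).
\]
Thus $\phi^\eta=O(r/P)$, and $\phi\le G^{-\sigma}$ because $z>\eta\sigma$.
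Substituting this on the right gives (R2). \qed

\subsection{Proof of Lemma \ref{lem:compress}}
We use two published inequalities for martingale differences $d_t$.
\begin{itemize}
\item \emph{Rosenthal's inequality} \cite[Theorem 4.1]{Pinelis}. In any Hilbert
space, with $C_s$ depending only on $s\ge2$,
\[
\ms{\textstyle\sum_td_t}\le
C_s\ms{\big(\textstyle\sum_t\E_0[\|d_t\|^2\mid\F_{t-1}]\big)^{1/2}}
+C_s\big(\textstyle\sum_t\E_0\|d_t\|^s\big)^{1/s}.
\]
\item \emph{The matrix Freedman inequality} \cite[Theorem 1.2]{Tropp}. Suppose
that the $d_t$ are self-adjoint operators on $\HH$, with
$\lambda_{\max}(d_t)\le b$ and
$\lambda_{\max}(\sum_t\E_0[d_t^2\mid\F_{t-1}])\le\varsigma$. Then
\[
\PP_0\big(\lambda_{\max}(\textstyle\sum_td_t)\ge u\big)
\le(\dim\HH)\exp\big(-u^2/(2\varsigma+2bu/3)\big).
\]
\end{itemize}

Put $c=\max_t\ms{c_t}$. Let $\Pi_t$ project onto $S$ leading eigenvectors of
$\Gamma_{f_t}$. Split $f_tv_e=u_t(e)+w_t(e)$, where
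\[
w_t(e)=\I_{\{\|f_tv_e\|^2\le b\}}\,(\mathrm{Id}-\Pi_t)(f_tv_e).
\]
These vectors are $\F_{t-1}$-measurable, and regularity gives
\[
\|u_t(e)\|^2\le h,\quad\sum_e\|u_t(e)\|^2\le2W,\quad\|w_t(e)\|^2\le b,\quad
\sum_ew_t(e)\otimes w_t(e)\preceq\frac WS\,\mathrm{Id}.
\]
The sum in the lemma is $Z'+Z''$, where $Z'=\sum_t\xi_tc_tu_t(e_t)$ and
$Z''=\sum_t\xi_tc_tw_t(e_t)$.

\paragraph{The term $Z'$.}
By \eqref{eq:next}, its increments $d_t$ satisfy
\[
\E_0[\|d_t\|^2\mid\F_{t-1}]\le2c_t^2\delta^2\kappa W/N,\qquad
\|d_t\|^2\le c_t^2\delta^2h.
\]
Rosenthal's and Minkowski's inequalities give
\[
\ms{Z'}\le2C_s\,c\,\big[(\delta^2\tau W)^{1/2}
+(\delta^2h)^{1/2-1/s}(\delta^2\tau W)^{1/s}\big]\le2C_s\,c\,\Psi.
\]
Conditional expectation does not increase this norm.

\paragraph{The term $Z''$.}
Let $V=\sum_t\chi_t\,w_t(e_t)\otimes w_t(e_t)$. Its summands lie between $0$ and
$b\,\mathrm{Id}$. By \eqref{eq:next}, their conditional means add up to at most
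$(\tau W/S)\,\mathrm{Id}$. Apply the matrix Freedman inequality to the centered
summands, with $\varsigma=b\tau W/S$ and $u=\tau W/S+n^2b$. As
$\dim\HH\le(n+1)^n$,
\begin{equation}\label{eq:V}
\PP_0\big(\lambda_{\max}(V)>2\tau W/S+n^2b\big)
\le(n+1)^ne^{-3n^2/8}\le e^{-n}.
\end{equation}
Next let $c_*=\max_t\chi_tc_t$. By \eqref{eq:tau} and the choice of $s$,
\begin{equation}\label{eq:cstar}
\ms{c_*}\le\Big(\sum_t\E_0[\chi_tc_t^s]\Big)^{1/s}\le(\kappa|I|)^{1/s}c
\le G^{\epsilon/2+o(1)}c.
\end{equation}

Now condition on $\X$. The vector $c_tw_t(e_t)$ is then determined by the values
before $t$. For every fixed $g\in\HH$, applying Hoeffding's lemma step by step
gives
\[
\E_0\Big[\exp\Big(\langle g,Z''\rangle-\frac{\delta^2}2
\sum_t\chi_tc_t^2\langle g,w_t(e_t)\rangle^2\Big)\,\Big|\,\X\Big]\le1.
\]
Restrict this expectation to one value of $M$, whose conditional probability is
$e^{-\iota}$, say. Jensen's inequality yields
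\[
\langle g,\E_0[Z''\mid\X,M]\rangle\le\iota
+\frac{\delta^2}2\|g\|^2\,\E_0[c_*^2\lambda_{\max}(V)\mid\X,M].
\]
This holds for all $g$, so we may optimize separately for each value of
$(\X,M)$. The result is
\[
\|\E_0[Z''\mid\X,M]\|^2\le2\delta^2\iota\,
\E_0[c_*^2\lambda_{\max}(V)\mid\X,M].
\]
Since $M$ has at most $2^S$ values, $\iota\le S+n$ with probability at least
$1-e^{-n}$. The variables $\|Z''\|$, $c_*$ and $\lambda_{\max}(V)$ are always at
most $\exp(n^{o(1)})$, so events of probability $e^{-n}$ make negligible
contributions. Taking $L^{s/2}$ norms and using \eqref{eq:V} and
\eqref{eq:cstar}, we obtain
\[
\ms{\E_0[Z''\mid\X,M]}^2\le2\delta^2(S+n)\Big(\frac{2\tau W}S+n^2b\Big)
G^{\epsilon+o(1)}c^2+N^{-\omega(1)}.
\]
The right side is at most $G^{o(1)}\Psi^2c^2+N^{-\omega(1)}$. Adding the bounds
for $Z'$ and $Z''$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:multi}}
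Since $x<\Phi'$, we can satisfy \eqref{eq:eps} with $z>\sigma$. Enlarge $s$ so
that $(s-1)\epsilon/2>z+\epsilon$, and put $B=G^{\epsilon/2}$. The list $M^I$
takes at most $2^S$ values. The three lemmas and \eqref{eq:linear} do not use
the restriction to one pass.

For each $y$, the process $\Lambda_t(y)$ is a nonnegative $\PP_0$-martingale. If
$u\ge-1$ and $|u|\le\delta$, then $(1+u)^s\le1+su+s^2(1+\delta)^su^2$. Hence
\eqref{eq:next} and \eqref{eq:tau} give
\[
\E_0\Lambda_{t_1}(y)^s\le\exp\big(s^2(1+\delta)^s\,r\,\delta^2\tau N_k\big)\le2.
\]
Stop this martingale when it first exceeds $B$, separately for each $y$. Its
final value is
\[
\Lambda^\circ=1+\sum_{t\in I}\xi_tf_tv_{e_t},\qquad
f_t=\Lambda_{t-1}\,\I_{\{\max_{t_0\le i<t}\Lambda_i\le B\}}.
\]
Optional stopping gives $\bar\E(\Lambda^\circ)^s\le2$. Put
\[
U=\E_0[\Lambda^\circ-1\mid\X,M^I],\qquad
D=\E_0[\Lambda^\circ\I_{\{\Lambda^\circ>B\}}\mid\X,M^I].
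\]
We have $\Lambda_{t_1}=\Lambda^\circ$ whenever $\Lambda^\circ\le B$, so
$\ell_I\ge1+U-D$. Also $\bar\E U=0$, and \eqref{eq:linear} gives
$\bar\E U^2\le B^2\zeta^2=G^{-z-\epsilon}$. Finally,
$\bar\E D\le2B^{1-s}\le G^{-z-\epsilon}$. Lemma~\ref{lem:blocks} applies. \qed

\subsection{Proof of Theorem \ref{thm:UB}}\label{app:UB}
Put $G_j=\binom nj/\binom kj$, so that $\rho^{-j}\le G_j\le G$ for $j\le m$.

In each algorithm, $X_C$ will be a sum of independent $[0,1]$-valued variables
with total mean at most some $\bar\mu$. This mean takes a known value if $C$ is a
community, and differs from that value by at least some $\Delta\le\bar\mu$
otherwise. We accept $C$ if $X_C$ is within $\Delta/2$ of the known value. By
Bernstein's inequality, each test errs with probability at most
$2\exp(-\Delta^2/(12\bar\mu))$. There are at most $2^nG^{O(1)}$ tests. So all are
correct with probability $1-o(1)$ if $\Delta^2/\bar\mu$ is at least a fixed
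positive power of $G$.

A $k$-set that is not a community has two nodes that share no community. We use
this to find $\Delta$.

\paragraph{Algorithm \ref{alg:proj}.}
Let $2\le j\le m$. We have $X_C=\sum_e\binom{|e\cap C|}j\binom mj^{-1}\A_e$.
Counting pairs $J\subseteq e$ gives
\[
\E X_C=qN/G_j+(p-q)N_k\phi_C,
\]
where $\phi_C$ is the fraction of $j$-subsets of $C$ that lie in a community.
This fraction is $1$ if $C$ is a community, and at most $1-k^{-2}$ otherwise.
Take $\Delta=|p-q|N_k/k^2$ and $\bar\mu=(p\vee q)N/G_j$. Then
\[
\frac{\Delta^2}{\bar\mu}\ge\frac{L\,G_j}{(1+\delta)k^4G}
\ge G^{\sigma-1+j/m-o(1)}.
\]
If $\sigma>1$, the choice $j=2$ works, and the counters take $O(n^2\log N)$ bits.
If $\sigma<1$ and $\gamma>0$, fix $0<\epsilon<\sigma$ and take
$j=\lceil(1-\sigma+\epsilon)m\rceil$. The counters then take
\[
O(n^j\log N)=G^{(1-\sigma+\epsilon)/\gamma+o(1)}\quad\text{bits}.
\]

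\paragraph{Algorithm \ref{alg:anchor}.}
Let $0<\epsilon<\sigma<1$, and put
\[
a=\lfloor(\sigma-\epsilon)\log_nG\rfloor-1,\qquad N'=\binom{k-a}{m-a},\qquad
R=\lceil G^{\sigma-\epsilon}N'/N_k\rceil.
\]
Then $a\ge0$ and $a=(\gamma(\sigma-\epsilon)+o(1))m\le m-2$. Since
$N'/N_k=\binom ma/\binom ka$, we have $R\ge n^{a+1}/\binom ka\ge nG_a$. An anchor
lies in a given community with probability $1/G_a$. So with probability at least
$1-re^{-n}$, every community contains an anchor and is tested.

Window lengths can be drawn successively from binomial distributions. As the
order is uniform, each tuple falls independently into a uniform window. For a set
$C$ containing the anchor, $X_C$ is therefore a sum of $N'$ independent Bernoulli
variables, with
\[
\E X_C=\frac{N'}R\big(q+(p-q)\phi_C\big).
\]
Here $\phi_C$ is the fraction of the tuples between the anchor and $C$ that lie
in a community. It is $1$ if $C$ is a community. Otherwise it is at most
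$1-k^{-2}$, because $m-a\ge2$. With $\Delta=|p-q|N'/(Rk^2)$ and
$\bar\mu=(p\vee q)N'/R$, we get
\[
\frac{\Delta^2}{\bar\mu}\ge\frac{L\,N'}{(1+\delta)k^4RN_k}\ge G^{\epsilon-o(1)}.
\]

An anchor lies in $\binom{n-a}{m-a}=N'G/G_a$ tuples. The expected number stored
in a window is therefore at most
\[
\frac{(p\vee q)N'G}{R\,G_a}\le\frac{(1+\delta)qN_kG^{1-\sigma+\epsilon}}{G_a}
\le G^{1+\beta-\gamma\sigma+2\epsilon+o(1)}.
\]
By Chernoff's bound, with probability $1-o(1)$ no window exceeds twice this last
quantity. We let the algorithm abort if one does. Each stored tuple, the anchor,
the window counters and the at most $r$ accepted sets need only polynomially many
bits in $n$.

Choosing the better algorithm and a small enough $\epsilon$ proves the theorem.
\qed

\end{document}
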